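# Sharp Error Floors for the Inexact Singular Value Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Singular Value Thresholding algorithm (SVT) for matrix completion is usually run with approximate singular value decompositions. Bellavia, Bertini, Palitta and Porcelli recently showed that errors of nuclear norm at most $\theta$ keep the time average of the squared distance to the solution below $O(\theta^2+\tau\theta)$, where $\tau$ is the threshold. We prove a non-asymptotic bound for every individual iterate. It holds for deterministic or random errors measured in any unitarily invariant norm. For errors that are small relative to $\tau$, the resulting error floor is optimal up to absolute constants, in every dimension and for every such norm. For the nuclear norm and a fixed step size, the worst-case floor has order $\tau\theta\log n$, where $n\ge2$ is the smaller matrix dimension. The floor of the time average is $(2+o(1))\tau\theta$ as $\theta/\tau\to0$. We also derive consequences for the stopping rules of Lanczos bidiagonalization.

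## 1 Introduction

Matrix completion asks for a low-rank matrix that agrees with $A\in\mathbb R^{n_1\times n_2}$ on a set $\Omega$ of observed positions. A standard approach replaces the rank by the nuclear norm [6]. The SVT algorithm of Cai, Candès and Shen [5] solves the strongly convex variant

$$
\min_X\ f_\tau(X)=\tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(A), \tag{1}
$$

where $\tau>0$ and $\mathcal P_\Omega$ sets the unobserved entries to zero. We denote the solution by $X^*$. Each iteration applies the operator $\mathcal S_\tau$, which replaces every singular value $\sigma$ by $(\sigma-\tau)_+$. For large matrices this is done approximately, and one computes

$$
\widetilde X^k=\mathcal S_\tau(\widetilde Y^{k-1})+\Delta^k,\qquad
\widetilde Y^k=\widetilde Y^{k-1}+\delta_k\mathcal P_\Omega(A-\widetilde X^k), \tag{2}
$$

with error matrices $\Delta^k$ and step sizes $0<\delta_k\le\gamma<2$. We set $\kappa=2/(2-\gamma)$.

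Convergence without errors was proved in [5]. Lei and Zhou [11] obtained rates and identified $\sum_k\delta_k=\infty$ as the necessary and sufficient condition on admissible steps. The inexact iteration was studied by Bellavia, Bertini, Palitta and Porcelli. For $\delta_k\equiv\gamma$ and $\|\Delta^k\|_*\le\theta$, their main theorem [2, Theorem 3.1] reads

$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\|\widetilde X^k-X^*\|_F^2\le(16\kappa^2+1)\theta^2+16\kappa\tau\theta . \tag{3}
$$

They also prove that $\widetilde X^k\to X^*$ when the errors are summable.

Their sequel [3] bounds the last iterate for random errors and $\delta_k\le1/2$. That bound contains $\sum_k\mathbb E\|\Delta^k\|_F^2$, so it diverges under persistent errors. When this series converges, [3, Corollary 3.8] gives convergence to a neighbourhood of $X^*$ for square-summable, non-summable steps. General results on inexact first-order and dual methods [1, 8, 13] control averaged or best iterates when the function being minimized is not strongly convex.

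These results leave open how far an individual iterate, which is what SVT returns, can be from $X^*$ under the hypothesis of (3). They also leave open whether the term $\tau\theta$ is necessary. We answer both questions.

Our upper bound uses as a potential a Moreau envelope whose parameter decreases along the run. This device appears in the analysis of stochastic gradient methods by Condat and Richtárik [7], who credit an observation of Grimmer and Shen; see also [15] and the earlier last-iterate arguments in [16, 17]. Here we adapt it to biased errors and combine it with the spectral geometry of $\mathcal S_\tau$, which makes the error terms independent of the number of iterations. Our lower bound lets perturbations of different ages add up at one instant, an idea used for nonsmooth subgradient methods in [9, 12].

We write $n=\min\{n_1,n_2\}$ and denote the singular values of $X$ by $\sigma_1(X)\ge\dots\ge\sigma_n(X)$. The Ky Fan norms are $\|X\|_{(j)}=\sum_{i\le j}\sigma_i(X)$, so that $\|X\|_{(1)}=\|X\|_2$ and $\|X\|_{(n)}=\|X\|_*$. The inner product is $\langle X,Y\rangle=\operatorname{trace}(Y^TX)$.

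### Contributions

- A bound for every iterate of (2), for arbitrary bounded errors (Theorem 3.1).
- A sharpening of (3) with optimal leading constants (Theorem 3.2).
- Matching lower bounds on matrix completion instances, for every $n\ge2$ and every unitarily invariant norm (Theorem 4.1). In particular, no dimension-free bound of the form (3) holds for the last iterate.

Section 2 collects background on the dual problem. Section 3 proves the upper bounds and applies them to the Lanczos process. Section 4 constructs the worst-case instances, and Section 5 concludes. Technical lemmas are proved in the Appendix.

## 2 Preliminaries

We recall the dual form of SVT and then introduce the potential used in the analysis.

### 2.1 The SVT algorithm and its dual function

The map $\mathcal P_\tau(Y)=Y-\mathcal S_\tau(Y)$ is the Euclidean projection onto the convex set $\{\|Y\|_2\le\tau\}$. Given $Y$ and $Y'$, put $D=\mathcal S_\tau(Y)-\mathcal S_\tau(Y')$ and $N=\mathcal P_\tau(Y)-\mathcal P_\tau(Y')$. Firm nonexpansiveness of projections gives

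$$
Y-Y'=D+N,\quad \langle D,N\rangle\ge0,\quad \|D\|_F^2+\|N\|_F^2\le\|Y-Y'\|_F^2,\quad \|N\|_2\le2\tau. \tag{4}
$$

Hence, for any $\Delta$ and $E=D+\Delta$,

$$
\langle Y-Y',E\rangle\ge\|E\|_F^2-\langle\Delta,E\rangle+\langle N,\Delta\rangle. \tag{5}
$$

An equivalent inequality underlies the proof of (3) in [2].

The function $\varphi(Y)=\frac12\|\mathcal S_\tau(Y)\|_F^2$ is half the squared distance to a convex set. It is therefore convex, with 1-Lipschitz gradient $\mathcal S_\tau$. By [14, Theorem 2.1.5],

$$
\tfrac12\|D\|_F^2\le\varphi(Y)-\varphi(Y')-\langle\mathcal S_\tau(Y'),Y-Y'\rangle\le\tfrac12\|Y-Y'\|_F^2. \tag{6}
$$

Let $\mathcal V$ be the space of matrices supported on $\Omega$. As usual we take $\widetilde Y^0\in\mathcal V$, so that every $\widetilde Y^k$ lies in $\mathcal V$. The function $\varphi(Y)-\langle A,Y\rangle$ is coercive on $\mathcal V$, because $\|\mathcal S_\tau(Y)\|_F\ge\|Y\|_F-\tau\sqrt n$. Let $h:\mathcal V\to[0,\infty)$ be this function minus its minimum, and let $Y^*$ be any minimizer. Then

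$$
\nabla h(Y)=\mathcal P_\Omega(\mathcal S_\tau(Y)-A),
$$

and on $\mathcal V$ the middle term of (6) equals $h(Y)-h(Y')-\langle\nabla h(Y'),Y-Y'\rangle$.

The matrix $\mathcal S_\tau(Y^*)$ is feasible for (1), and $Y^*\in\mathcal V\cap\partial f_\tau(\mathcal S_\tau(Y^*))$. Thus $\mathcal S_\tau(Y^*)=X^*$. Conversely, any $Y^*\in\mathcal V$ minimizes $h$ for the data $A=\mathcal S_\tau(Y^*)$, and in that case $X^*=A$.

### 2.2 Moreau envelopes of the dual function

For $s>0$ and $Y\in\mathcal V$ define

$$
h_s(Y)=\min_{Z\in\mathcal V}\Big\{h(Z)+\frac1{2s}\|Y-Z\|_F^2\Big\}.
$$

If $Z$ is the minimizer, we write $G_s(Y)=(Y-Z)/s=\nabla h(Z)$. The first two properties below are standard, and the last two use the structure of $\mathcal S_\tau$.

**Lemma 2.1.** *Let $Y,U\in\mathcal V$, $s'\ge s>0$ and $G=G_s(Y)$. Then*

- (a) $h_s(Y+U)\le h_s(Y)+\langle G,U\rangle+\frac1{2(1+s)}\|U\|_F^2$;
- (b) $h_s(Y)\le h_{s'}(Y)+\frac{s'-s}2\|G\|_F^2$;
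- (c) $h_s(Y)\le\frac{1+s}2\|G\|_F^2+2\tau\sqrt n\,\|G\|_F$;
- (d) $\|\mathcal S_\tau(Y)-X^*\|_F^2\le4h_1(Y)$.

## 3 The inexact SVT method

We first treat general errors and then those produced by Lanczos bidiagonalization.

### 3.1 Convergence analysis

The steps are deterministic. The errors and the starting point may be random, with no assumption of independence or unbiasedness. For deterministic errors the expectations can be dropped. We assume that

$$
\theta_j=\sup_k\big(\mathbb E\|\Delta^k\|_{(j)}^2\big)^{1/2},\qquad
\theta_F=\sup_k\big(\mathbb E\|\Delta^k\|_F^2\big)^{1/2},\qquad
d_0^2=\mathbb E\|\widetilde Y^0-Y^*\|_F^2
$$

are finite. All iterates are then square integrable. Put $\theta_0=0$ and

$$
\eta_j=\frac{\theta_j}j,\qquad \Theta=\sum_{j=1}^n\frac{\theta_j}{j},\qquad T_K=\sum_{k=1}^K\delta_k .
$$

The sequence $\theta_j$ is nondecreasing, $\eta_j$ is nonincreasing, and $\mathbb E\,\sigma_j(\Delta^k)^2\le\eta_j^2$. In particular,

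$$
\theta_n\le\Theta\le(1+\log n)\,\theta_n .
$$

We will also use $\kappa>1$, $\gamma/2=1-1/\kappa$ and $\gamma\le\kappa/2$.

**Theorem 3.1.** *Let $0<\delta_k\le\gamma<2$. For every $K\ge1$, the iterates (2) satisfy*

$$
\mathbb E\|\widetilde X^{K+1}-X^*\|_F^2\le\frac{7\kappa d_0^2}{T_K}+75\,\kappa^2\theta_F^2+100\,(\tau+\kappa\theta_1)\,\Theta. \tag{7}
$$

*Proof.* **Step 1: one iteration.** Fix $s>0$ and put $w=s+2\kappa$. Let $Y\in\mathcal V$, $0<\delta\le\gamma$ and
$$
Y^+=Y+\delta\mathcal P_\Omega(A-\mathcal S_\tau(Y)-\Delta).
$$
Let $G=G_s(Y)$, and define $D,N,E$ as in (4)–(5) with $Y'=Y-sG$. Since $\nabla h(Y')=G$, we have $Y^+=Y-\delta\mathcal P_\Omega(G+E)$. Lemma 2.1(a) gives

$$
h_s(Y^+)\le h_s(Y)-\delta\Big[\|G\|_F^2+\langle G,E\rangle-\frac{\gamma}{2(1+s)}\|G+E\|_F^2\Big].
$$

Set $\alpha=2\kappa/w$ and $\beta=(1-\frac1{2\kappa})/s$. Then

$$
\frac1\alpha+\frac1\beta=1+s\Big(1+\frac1{2\kappa}+\frac1{2\kappa-1}\Big)\le(1+s)\frac{\kappa}{\kappa-1}=\frac{2(1+s)}\gamma .
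$$

The Cauchy–Schwarz inequality therefore yields
$$
\frac{\gamma}{2(1+s)}\|G+E\|_F^2\le\alpha\|G\|_F^2+\beta\|E\|_F^2 .
$$
Using (5) for $\langle sG,E\rangle$, we see that the square bracket is at least

$$
\frac sw\|G\|_F^2+\frac1s\Big(\frac1{2\kappa}\|E\|_F^2-\langle\Delta,E\rangle+\langle N,\Delta\rangle\Big).
$$

By Young's inequality,

$$
h_s(Y^+)\le h_s(Y)-\frac{\delta s}w\|G\|_F^2+\frac\delta s\Big(\frac\kappa2\|\Delta\|_F^2-\langle N,\Delta\rangle\Big). \tag{8}
$$

Moreover, (4) gives $\|N\|_2\le2\tau$ and $\|N\|_F\le s\|G\|_F$.

**Step 2: the potential.** Define parameters backwards from $K$ by

$$
s_K=1,\qquad w_k=s_k+2\kappa,\qquad s_{k-1}=s_k+\delta_ks_k/w_k .
$$

Let $G_k,N_k$ be the matrices of Step 1 for $s=s_k$ and $Y=\widetilde Y^{k-1}$. Put $a=2(\tau+\kappa\theta_1)$ and

$$
\Phi_k=\mathbb E\,h_{s_k}(\widetilde Y^k),\qquad g_k^2=\mathbb E\|G_k\|_F^2,\qquad
\varepsilon_k=\mathbb E\Big[\frac\kappa2\|\Delta^k\|_F^2-\langle N_k,\Delta^k\rangle\Big].
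$$

Combining (8) with Lemma 2.1(b), we obtain

$$
\Phi_k-\Phi_{k-1}\le\frac{\delta_k}{s_k}\Big(\varepsilon_k-\frac{s_k^2g_k^2}{2w_k}\Big). \tag{9}
$$

Fix $0\le j\le n$, with the convention $\|\cdot\|_{(0)}=0$. Von Neumann's trace inequality and Young's inequality give

$$
-\langle N_k,\Delta^k\rangle\le\sum_i\sigma_i(N_k)\sigma_i(\Delta^k)\le2\tau\|\Delta^k\|_{(j)}+\sum_{i>j}\Big(\frac{\sigma_i(N_k)^2}{2w_k}+\frac{w_k}2\sigma_i(\Delta^k)^2\Big).
$$

Also $\mathbb E\sum_{i\le j}\sigma_i(\Delta^k)^2\le\mathbb E\big[\|\Delta^k\|_{(1)}\|\Delta^k\|_{(j)}\big]\le\theta_1\theta_j$. Taking $j=n$ shows that $\varepsilon_k\le a\theta_n$. For general $j$, the bound $\mathbb E\|N_k\|_F^2\le s_k^2g_k^2$ turns (9) into

$$
\Phi_k-\Phi_{k-1}\le\frac{\delta_k}{s_k}\Big(a\theta_j+\frac{s_k+3\kappa}2\,\mathbb E\sum_{i>j}\sigma_i(\Delta^k)^2\Big). \tag{10}
$$

**Step 3: summation.** We claim that

$$
\Phi_K\le\Phi_0+12a\Theta+12\kappa^2\theta_F^2. \tag{11}
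$$

If $\theta_1=0$, this follows at once from (10). Otherwise put $\bar s=an/\theta_n$. Whenever $s_k>2\kappa$ we have

$$
w_k\le2s_k,\qquad \delta_k\le s_k/4,\qquad s_{k-1}\le\tfrac98s_k,\qquad \delta_k\le2(s_{k-1}-s_k). \tag{12}
$$

Since $s_k$ decreases with $k$, the indices $1,\dots,K$ split into three consecutive ranges, any of which may be empty.

*Early iterations: $s_k>2\kappa$ and $s_{k-1}>\bar s$.* Suppose that $\Phi_k>\Phi_{k-1}$. Then (9) and (12) give $g_k^2\le4a\theta_n/s_k$. Since $s_k>\frac89\bar s$, it follows that $ng_k^2\le\frac92\theta_n^2$. We now use (8), Lemma 2.1(c), $s_k>2$ and $2\tau\le a$:

$$
\Phi_k\le\frac{1+s_k}2g_k^2+2\tau\sqrt n\,g_k+\frac{\delta_k}{s_k}a\theta_n\le\Big(3+\frac3{\sqrt2}+\frac14\Big)a\theta_n\le6a\Theta .
$$

Thus $\Phi_k\le\max\{\Phi_{k-1},6a\Theta\}$ throughout this range. At its end the potential is at most $\Phi_0+6a\Theta$, however long the range is.

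*Intermediate iterations: $s_k>2\kappa$ and $s_{k-1}\le\bar s$.* Define

$$
\psi(s)=\min_{0\le j\le n}\Big(\frac{a\theta_j}s+\sum_{i>j}\eta_i^2\Big).
$$

By (10), $\Phi_k-\Phi_{k-1}\le\frac54\delta_k\psi(s_k)$. The function $s\psi(s)$ is nondecreasing, so $\psi(s_k)\le\frac98\psi(s)$ for $s\in[s_k,s_{k-1}]$. By (12), the total increase over this range is at most $\frac{45}{16}\int_0^{\bar s}\psi(s)\,ds$.

To bound the integral, put $t_0=0$ and $t_j=a/\eta_j$. Then $t_1\le\dots\le t_n=\bar s$, and $t_{j+1}/t_j\le1+1/j$ for $j\ge1$. Choosing the index $j$ on the interval $(t_j,t_{j+1})$ gives

$$
\int_0^{\bar s}\psi(s)\,ds\le a\sum_{j=1}^{n-1}\theta_j\log\frac{t_{j+1}}{t_j}+\sum_{i=1}^n\eta_i^2t_i\le2a\Theta .
$$

The total increase is therefore at most $6a\Theta$.

*Final iterations: $s_k\le2\kappa$.* Taking $j=0$ in (10) gives $\Phi_k-\Phi_{k-1}\le\frac52\kappa\theta_F^2\,\delta_k/s_k$. Furthermore,

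$$
\frac{\delta_k}{s_k}=(w_k+\delta_k)\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big)\le\frac{9\kappa}2\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big).
$$

The sum telescopes and $s_K=1$, so the total increase is at most $12\kappa^2\theta_F^2$. This proves (11).

**Step 4: the primal iterate.** Since $s_k/w_k\ge1/(3\kappa)$, we have $s_0\ge T_K/(3\kappa)$. Testing the envelope at $Y^*$ gives $\Phi_0\le d_0^2/(2s_0)\le3\kappa d_0^2/(2T_K)$. By Young's inequality and Lemma 2.1(d),

$$
\mathbb E\|\widetilde X^{K+1}-X^*\|_F^2\le\tfrac{25}{24}\cdot4\Phi_K+25\,\theta_F^2 .
$$

Inserting (11) yields (7). ∎

Under the hypothesis $\|\Delta^k\|_*\le\theta$ of [2], and if $T_K\to\infty$, the theorem gives

$$
\limsup_{k\to\infty}\|\widetilde X^k-X^*\|_F^2\le75\kappa^2\theta^2+100(1+\log n)(\tau+\kappa\theta)\theta .
$$

It also removes the summability conditions on the errors in [2, 3].

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\sum_k\delta_k=\infty$.*

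1. *If $\mathbb E\|\Delta^k\|_F^2\to0$, then $\mathbb E\|\widetilde X^k-X^*\|_F^2\to0$. Also, $\widetilde X^k\to X^*$ along every realization with $\Delta^k\to0$.*
2. *If $\inf_k\delta_k>0$ and $(\mathbb E\|\Delta^k\|_F^2)^{1/2}=O(k^{-q})$ with $0<q\le1$, then $\mathbb E\|\widetilde X^k-X^*\|_F^2=O(k^{-q})$.*

*Proof.* Apply (7) to the run starting at $\widetilde Y^{k_0}$, and note that $\theta_j\le\sqrt n\,\theta_F$. Letting $K\to\infty$ and then $k_0\to\infty$ proves the first assertion. Its deterministic case gives the statement about realizations.

For the second assertion, (4) gives
$$
\|\widetilde Y^k-Y^*\|_F\le\|\widetilde X^{k+1}-X^*\|_F+\|\Delta^{k+1}\|_F+2\tau\sqrt n ,
$$
so $\sup_k\mathbb E\|\widetilde Y^k-Y^*\|_F^2<\infty$ by (7). Now take $k_0=\lfloor K/2\rfloor$. ∎

In particular, the limit superior bounded in [3, Corollary 3.8] is zero. Qualitative stability under small errors is familiar from the general theory of inexact methods (see, e.g., [4]). The new content of (7) is the size of the floor, which Section 4 shows to be optimal.

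For time averages, $\Theta$ can be replaced by $\theta_n$. The proof refines the argument of [2] with a separate estimate of the residuals.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $R_K^2=T_K^{-1}\sum_{k=1}^K\delta_k\,\mathbb E\|\widetilde X^k-X^*\|_F^2$. Then*

$$
R_K\le\frac{\theta_F}2+\Big(2\tau\theta_n+\big(\kappa-\tfrac12\big)^2\theta_F^2+\big(\kappa-\tfrac12\big)\frac{d_0^2}{T_K}\Big)^{1/2}. \tag{13}
$$

*In particular, if $T_K\to\infty$, then $\limsup_KR_K^2\le\kappa^2\theta_F^2+4\tau\theta_n$.*

*Proof.* Put $E^k=\widetilde X^k-X^*$ and $F^k=\mathcal P_\Omega(E^k)=\nabla h(\widetilde Y^{k-1})+\mathcal P_\Omega(\Delta^k)$. Then $\widetilde Y^k=\widetilde Y^{k-1}-\delta_kF^k$. By (6),

$$
h(\widetilde Y^k)-h(\widetilde Y^{k-1})\le-\frac{\delta_k}\kappa\|F^k\|_F^2+\delta_k\langle\Delta^k,F^k\rangle\le-\frac{\delta_k}{2\kappa}\|F^k\|_F^2+\frac{\delta_k\kappa}2\|\Delta^k\|_F^2 .
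$$

Since $\mathbb E\,h(\widetilde Y^0)\le d_0^2/2$, summation gives
$$
\sum_{k\le K}\delta_k\,\mathbb E\|F^k\|_F^2\le\kappa d_0^2+\kappa^2\theta_F^2T_K .
$$
Next, (5) with $Y=\widetilde Y^{k-1}$ and $Y'=Y^*$ yields

$$
\|\widetilde Y^k-Y^*\|_F^2\le\|\widetilde Y^{k-1}-Y^*\|_F^2-2\delta_k\big(\|E^k\|_F^2-\langle\Delta^k,E^k\rangle-2\tau\|\Delta^k\|_*\big)+\gamma\delta_k\|F^k\|_F^2 .
$$

We sum, take expectations, divide by $2T_K$ and apply Cauchy–Schwarz. This gives

$$
R_K^2-\theta_FR_K\le2\tau\theta_n+\kappa(\kappa-1)\theta_F^2+\big(\kappa-\tfrac12\big)d_0^2/T_K .
$$

Completing the square proves (13). The last assertion is immediate if $\theta_F=0$. Otherwise, square (13) and use $\sqrt{x^2+y}\le x+y/(2x)$ with $x=(\kappa-\frac12)\theta_F$ and $y=2\tau\theta_n$. ∎

For constant steps, $R_K^2$ is the average in (3). Theorem 3.2 then replaces the right-hand side of (3) by $\kappa^2\theta^2+4\tau\theta$, and by $(2+o(1))\tau\theta$ as $\theta/\tau\to0$.

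### 3.2 Application to Lanczos bidiagonalization

After $\ell$ steps on a matrix $Y$, the Lanczos process returns $M=P(P^TYQ)Q^T$, where $P$ and $Q$ have orthonormal columns. It also returns the singular values $\tilde\sigma_i$ of $M$ and residual bounds $\rho_i\ge0$; see [2, Sections 2.2 and 3.2]. The resulting error is $\Delta=\mathcal S_\tau(M)-\mathcal S_\tau(Y)$.

Let $r$ be the number of values $\tilde\sigma_i$ above $\tau$. The most effective stopping rule in [2] monitors
$$
\bar\omega=\sum_{i\le r}\rho_i(2\tilde\sigma_i+\rho_i),
$$
and is presented there as a heuristic. It can be justified as follows.

**Proposition 3.1.** *We always have $\|\Delta\|_F^2\le\|\mathcal S_\tau(Y)\|_F^2-\|\mathcal S_\tau(M)\|_F^2$. If $\sigma_i(Y)\le\tau$ for $i>r$ and $\sigma_i(Y)\le\tilde\sigma_i+\rho_i$ for $i\le r$, then*

$$
\|\Delta\|_F^2\le\sum_{i\le r}\rho_i\big(2(\tilde\sigma_i-\tau)+\rho_i\big)\le\bar\omega .
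$$

*Proof.* We have $\mathcal S_\tau(M)=P\,\mathcal S_\tau(P^TYQ)\,Q^T$ and $P^T(Y-M)Q=0$. Hence $\langle\mathcal S_\tau(M),Y-M\rangle=0$, and the first claim is (6) with $Y'=M$. Under the additional hypotheses, its right-hand side is at most $\sum_{i\le r}\big[(\tilde\sigma_i-\tau+\rho_i)^2-(\tilde\sigma_i-\tau)^2\big]$. ∎

The hypotheses say that no singular value above $\tau$ has been missed and that each residual bounds the error of the corresponding singular value. The Lanczos process does not certify this by itself. If they hold at each stop, Corollary 3.1 allows the tolerance $C/k^{2+\epsilon}$ of [2] to be replaced by any sequence tending to zero.

## 4 Worst-case instances

In this section $n\ge2$, the step $\delta_k\equiv\gamma\in(0,2)$ is constant, and the errors are deterministic. Let $\mathcal B$ be a closed ball of positive radius, centred at the origin, in a unitarily invariant norm. We now put

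$$
\theta_j=\max_{\Delta\in\mathcal B}\|\Delta\|_{(j)},\qquad\theta_F=\max_{\Delta\in\mathcal B}\|\Delta\|_F,
$$

and define $\eta_j$ and $\Theta$ as before. The bounds of Section 3 hold with these values for every error sequence in $\mathcal B$. The worst-case floors are

$$
\mathcal F_{\rm last}=\sup\ \limsup_{k\to\infty}\|\widetilde X^k-X^*\|_F^2,\qquad
\mathcal F_{\rm mean}=\sup\ \limsup_{K\to\infty}R_K^2 ,
$$

where the suprema run over $\Omega$, $A$ and all error sequences in $\mathcal B$, with $\widetilde Y^0=0$.

**Theorem 4.1.** *We have $\mathcal F_{\rm last}\ge\mathcal F_{\rm mean}\ge\kappa^2\theta_F^2$. If $\theta_1\le\tau$, then*

$$
\mathcal F_{\rm mean}\ge2\tau\theta_{\lfloor n/2\rfloor}\ge\tfrac23\tau\theta_n,\qquad \mathcal F_{\rm last}\ge\frac{\tau\Theta}{150}.
$$

*Consequently, if $\kappa\theta_1\le\tau$, then*

$$
\tfrac1{151}\big(\kappa^2\theta_F^2+\tau\Theta\big)\le\mathcal F_{\rm last}\le200\big(\kappa^2\theta_F^2+\tau\Theta\big). \tag{14}
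$$

The proof uses the following lemma. It shows that $2\times2$ blocks with one missing entry can simulate scalar recursions with arbitrarily slow decay.

**Lemma 4.1.** *Let $m=\lfloor n/2\rfloor$, $\lambda_1,\dots,\lambda_m\in(0,1)$ and $\epsilon>0$. There exist $\Omega$, $A$ and a minimizer $Y^*$ of $h$ with the following property. Suppose that real sequences satisfy*

$$
x_j^0=0,\qquad x_j^k=(1-\gamma\lambda_j)x_j^{k-1}+\gamma u_j^k\in\Big[0,\frac{2\tau}{1-\lambda_j}\Big]\qquad(j\le m,\ k\ge1). \tag{15}
$$

*Then there is a run of (2) starting at $Y^*$ such that*

$$
\|\widetilde X^k-X^*\|_F^2=\sum_{j=1}^m\Big[\lambda_j(1-\lambda_j)(x_j^{k-1})^2+(u_j^k)^2\Big]. \tag{16}
$$

*In this run, each $\Delta^k$ is within Frobenius distance $\epsilon$ of a matrix $\Delta_0^k$ whose singular values are $|u_1^k|,\dots,|u_m^k|$ and zeros.*

*Proof of Theorem 4.1.* We begin with two reductions.

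First, we may start at any minimizer $Y^*$. Indeed, run (2) from zero without errors. By Theorem 3.1, $\mathcal S_\tau(\widetilde Y^k)\to X^*$. Hence $\widetilde Y^k$ is bounded and accumulates at a minimizer $\bar Y$. Errors in $\mathcal B$ can displace an update by any element of a fixed neighbourhood of zero in $\mathcal V$, so we can land on $\bar Y$. The segment from $\bar Y$ to $Y^*$ consists of fixed points of the exact iteration, and we can traverse it in finitely many further steps. Finitely many steps affect neither floor.

Second,

$$
\operatorname{rank}\Delta\le j\ \text{ and }\ \|\Delta\|_2\le\eta_j\quad\Longrightarrow\quad\Delta\in\mathcal B. \tag{17}
$$

To see this, choose $\bar\Delta\in\mathcal B$ with $\|\bar\Delta\|_{(j)}=\theta_j$. Then $\|\Delta\|_{(i)}\le\min\{i,j\}\,\eta_j\le\|\bar\Delta\|_{(i)}$ for all $i$. By the Ky Fan dominance theorem [10], the same comparison holds in every unitarily invariant norm.

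*Alternating errors.* Choose a diagonal $\bar\Delta\in\mathcal B$ with $\|\bar\Delta\|_F=\theta_F$, and observe all entries. Let $A=\mu I$ and $Y^*=(\mu+\tau)I$, where $I$ is the rectangular identity, and take $\Delta^k=(-1)^k\bar\Delta$. Define
$$
y_0=0,\qquad y_k=(1-\gamma)y_{k-1}-\gamma(-1)^k .
$$
This sequence is bounded, and $y_{k-1}-(\kappa-1)(-1)^k\to0$. For large $\mu$ we have $\mathcal S_\tau(Y^*+y_k\bar\Delta)=A+y_k\bar\Delta$ for all $k$. By induction, $\widetilde Y^k=Y^*+y_k\bar\Delta$ and $\widetilde X^k-X^*=(y_{k-1}+(-1)^k)\bar\Delta$. The squared error tends to $\kappa^2\theta_F^2$.

*Constant errors.* From now on assume $\theta_1\le\tau$. Fix $c\in(0,1)$ and apply Lemma 4.1 with
$$
u_j^k=u:=c\,\eta_m,\qquad \lambda_j=\lambda:=\frac{u}{2\tau+u}\le\frac13 .
$$
Each $x_j^k$ increases to $u/\lambda=2\tau/(1-\lambda)$, so (15) holds. By (17), $\Delta_0^k\in c\mathcal B$. Hence $\Delta^k\in\mathcal B$ for all $k$ if $\epsilon$ is small. By (16), the squared error tends to $m(2\tau u+u^2)\ge2c\tau\theta_m$. Now let $c\to1$, and note that $\theta_m\ge\frac mn\theta_n\ge\frac13\theta_n$.

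*Errors on several time scales.* For $j\le m$, let $L_j$ be the power of two in $\big[\frac{4\tau}{\gamma\eta_j},\frac{8\tau}{\gamma\eta_j}\big)$, and put $\lambda_j=1/(\gamma L_j)$. Then

$$
4\le L_1\le\dots\le L_m,\qquad \frac{\eta_j}{8\tau}<\lambda_j\le\frac{\eta_j}{4\tau}\le\frac14 .
$$

Let $l(k)\in\{0,\dots,L_m-1\}$ be the residue of $-k$ modulo $L_m$, and set

$$
u_j^k=\begin{cases}2\tau\lambda_j&\text{if }L_j/2\le l(k)<L_j,\\0&\text{otherwise.}\end{cases}
$$

Within each period, the slow blocks are thus excited first and the fast ones last. Each $x_j^k$ is a convex combination of $x_j^{k-1}$ and either $0$ or $2\tau$, so (15) holds.

At a given $k$, all indices with $u_j^k\ne0$ have the same $L_j$, and hence the same $u_j^k$. If $i$ is the largest of them, then $\Delta_0^k$ has rank at most $i$ and spectral norm $2\tau\lambda_i\le\eta_i/2$. By (17), $\Delta_0^k\in\frac12\mathcal B$, so $\Delta^k\in\mathcal B$ for all $k$ if $\epsilon$ is small.

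Let $k$ be a positive multiple of $L_m$. Block $j$ has just had $L_j/2$ steps with $u_j=2\tau\lambda_j$, followed by $L_j/2$ steps with $u_j=0$. With $\nu_j=(1-1/L_j)^{L_j/2}\in[9/16,e^{-1/2}]$, this gives

$$
x_j^k\ge2\tau(1-\nu_j)\nu_j\ge0.476\,\tau .
$$

Since $\eta_j$ is nonincreasing, $\sum_{j\le m}\eta_j\ge\Theta/3$. By (16),

$$
\|\widetilde X^{k+1}-X^*\|_F^2\ge\sum_{j=1}^m\frac{\eta_j}{8\tau}\cdot\frac34\cdot(0.476\,\tau)^2\ge\frac{\tau\Theta}{150}
$$

for infinitely many $k$. Finally, (14) follows from these lower bounds and Theorem 3.1. ∎

Table 1 lists three important cases. For the nuclear ball of radius $\theta$ and a fixed step, Theorems 3.2 and 4.1 also identify the leading constants in every dimension:

$$
\mathcal F_{\rm mean}\sim2\tau\theta\quad(\theta/\tau\to0),\qquad \mathcal F_{\rm mean}\sim\kappa^2\theta^2\quad(\theta/\tau\to\infty).
$$

| Ball of radius $\theta\le\tau/\kappa$ | $\mathcal F_{\rm mean}$ | $\mathcal F_{\rm last}$ |
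|---|---|---|
| Nuclear norm | $\kappa^2\theta^2+\tau\theta$ | $\kappa^2\theta^2+\tau\theta\log n$ |
| Frobenius norm | $\kappa^2\theta^2+\tau\theta\sqrt n$ | $\kappa^2\theta^2+\tau\theta\sqrt n$ |
| Spectral norm | $n(\kappa^2\theta^2+\tau\theta)$ | $n(\kappa^2\theta^2+\tau\theta)$ |

*Table 1. Worst-case floors of the squared error. Each entry is both an upper and a lower bound, up to absolute constants.*

## 5 Conclusions

We have determined the worst-case accuracy of the iterates of inexact SVT under persistent errors. For every unitarily invariant error bound with $\kappa\theta_1\le\tau$, the floor has order $\kappa^2\theta_F^2+\tau\sum_j\theta_j/j$. Under the nuclear norm hypothesis of [2], the term $\tau\theta$ is necessary, and passing from the time average to the last iterate multiplies it by a factor of order $\log n$.

The upper bound (7) remains valid when $\kappa\theta_1>\tau$, but we do not claim that it is sharp there. The lower bounds use adversarial errors and instances of large norm that depend on the error level. A particular instance, or a particular SVD routine, may therefore have a smaller floor.

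## Appendix

*Proof of Lemma 2.1.* Let $Z=Y-sG$, so that $h_s(Y)=h(Z)+\frac s2\|G\|_F^2$.

(a) Test the minimum defining $h_s(Y+U)$ at $Z+U/(1+s)$. By (6),

$$
h_s(Y+U)\le h(Z)+\frac{\langle G,U\rangle}{1+s}+\frac{\|U\|_F^2}{2(1+s)^2}+\frac s2\Big\|G+\frac U{1+s}\Big\|_F^2 .
$$

Expanding the last square gives the claim.

(b) For any $Z'\in\mathcal V$, add the inequalities

$$
h(Z')\ge h(Z)+\langle G,Z'-Z\rangle,\qquad \frac{\|Y-Z'\|_F^2}{2s'}\ge\langle G,Y-Z'\rangle-\frac{s'}2\|G\|_F^2 .
$$

Minimizing over $Z'$ gives $h_{s'}(Y)\ge h(Z)+(s-\frac{s'}2)\|G\|_F^2$, which is (b).

(c) Write $Z-Y^*=D+N$ as in (4). The left inequality in (6), applied to the pair $(Y^*,Z)$, gives

$$
h(Z)\le\langle G,D+N\rangle-\tfrac12\|D\|_F^2\le\tfrac12\|G\|_F^2+2\tau\sqrt n\,\|G\|_F .
$$

Adding $\frac s2\|G\|_F^2$ proves (c).

(d) Take $s=1$. By (4) and (6),
$$
\|\mathcal S_\tau(Y)-X^*\|_F\le\|Y-Z\|_F+\|\mathcal S_\tau(Z)-X^*\|_F\le\|G\|_F+\sqrt{2h(Z)} .
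$$
The square of the right-hand side is at most $2\|G\|_F^2+4h(Z)=4h_1(Y)$. ∎

*Proof of Lemma 4.1.* Consider first one $2\times2$ block with parameter $\lambda$, in which only the $(1,1)$ entry is unobserved. Let $e_1,e_2$ be the canonical basis, and define the orthonormal vectors

$$
v=(\sqrt{1-\lambda},-\sqrt\lambda)^T,\qquad z=(\sqrt\lambda,\sqrt{1-\lambda})^T .
$$

Put
$$
W=e_1z^T,\qquad H=-\sqrt{\lambda(1-\lambda)}\,e_1v^T,\qquad J=\sqrt{1-\lambda}\,e_1e_2^T .
$$
Direct computation gives $\|W\|_F=1$, $\|H\|_F^2=\lambda(1-\lambda)$, $\langle W,H\rangle=0$, and

$$
J=(1-\lambda)W+H,\qquad \mathcal P_\Omega(W)=J,\qquad \mathcal P_\Omega(H)=\lambda J. \tag{18}
$$

For $0\le x\le2\tau/(1-\lambda)$, let $\xi=x-\tau/(1-\lambda)$, so that $|(1-\lambda)\xi|\le\tau$. For $\mu>\tau$ define

$$
Y(x)=\mu\,e_2v^T+\xi J\in\mathcal V .
$$

In the left basis $(e_2,e_1)$ and the right basis $(v,z)$, this matrix is

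$$
\begin{pmatrix}\mu&0\\-\sqrt{\lambda(1-\lambda)}\,\xi&(1-\lambda)\xi\end{pmatrix}.
$$

Let $\mu\to\infty$. All limits below are uniform in $x$. After division by $\mu$ the matrix tends to $\operatorname{diag}(1,0)$, whose leading singular value is simple. It can therefore be written as $O_1\operatorname{diag}(\sigma_1,\zeta)O_2^T$, with rotations $O_1,O_2\to I$, $\sigma_1/\mu\to1$ and $\zeta\in\mathbb R$.

Taking determinants gives $\sigma_1\zeta=\mu(1-\lambda)\xi$. Since $\sigma_1\ge\mu$, we have $|\zeta|\le\tau$, and $\zeta\to(1-\lambda)\xi$. Hence
$$
\mathcal P_\tau(Y(x))=\tau e_2v^T+(1-\lambda)\xi W+o(1).
$$
By (18), $\mathcal S_\tau(Y(x))=(\mu-\tau)e_2v^T+\xi H+o(1)$, and so

$$
\mathcal S_\tau(Y(x))=\mathcal S_\tau(Y(0))+xH+o(1). \tag{19}
$$

Fix $\mu$ so large that the remainder in (19) has Frobenius norm at most $\epsilon/\sqrt m$ for all admissible $x$. Set $Y^*=Y(0)$ and $A=X^*=\mathcal S_\tau(Y^*)$. Given sequences satisfying (15), define

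$$
\widetilde Y^k=Y(x^k),\qquad \widetilde X^k=A+x^{k-1}H-u^kW,\qquad \Delta^k=\widetilde X^k-\mathcal S_\tau(\widetilde Y^{k-1}).
$$

By (18) and (15),

$$
\gamma\,\mathcal P_\Omega(A-\widetilde X^k)=\gamma(u^k-\lambda x^{k-1})J=\widetilde Y^k-\widetilde Y^{k-1},
$$

so (2) holds exactly. By (19), $\|\Delta^k+u^kW\|_F\le\epsilon/\sqrt m$ for every $k$. The orthogonality of $H$ and $W$ gives (16) for this block.

Finally, place $m$ such blocks, with parameters $\lambda_1,\dots,\lambda_m$, on the diagonal of an $n_1\times n_2$ matrix. Let all other entries be observed and equal to zero. Both $\mathcal S_\tau$ and $\mathcal P_\Omega$ act blockwise, so the lemma follows, with $\Delta_0^k$ the block diagonal matrix with blocks $-u_j^kW_j$. ∎
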